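# A Phase Transition for Spurious Partial Correlations in Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When a concentration graph is selected by simultaneous tests, a false edge appears if the largest sample partial correlation among the non-adjacent pairs exceeds a critical value. We find the limit laws of this maximum for $p\to\infty$ variables and $n>p$ observations, and show that they change when the maximum passes the value $1/2$. Below $1/2$, under complete independence, the limit is a Gumbel law convolved with an explicit normal law. Above $1/2$ it is the Tracy–Widom law, or a hard edge law if $n-p$ is fixed, for every covariance matrix with a sparse graph. As a consequence, the error rate of SIN model selection is not monotone in the sample size. It tends to zero if $n-p$ is below about $1.806\log p$, tends to one from there up to order $\log^2p$, and reaches the nominal level only beyond that. We also give critical values that are valid in finite samples for all graphs, and that remain asymptotically exact in a regime where the exact Šidák procedure has limiting size zero.

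*Key words and phrases.* Concentration graphs, simultaneous tests, inverse Wishart distribution, hard edge, Tracy–Widom law.

## 1. INTRODUCTION

A concentration graph joins two Gaussian variables if their partial correlation given all other variables is nonzero. The SIN method of Drton and Perlman (2004, 2008) estimates this graph by combining Fisher's $z$-transform with the adjustments of Šidák (1967) and Holm (1979). It is defined as soon as $n\ge p+2$, whereas its justification lets $n\to\infty$ with $p$ fixed. We ask what happens over the whole range in which it is defined. How large is the largest *spurious* partial correlation?

For ordinary correlations of independent variables the answer is known. Jiang (2004) obtained a Gumbel limit, and Cai and Jiang (2012) extended it to all growth rates of $p$ as $n\to\infty$. In every regime the maximum behaves as if the correlations were independent. Fan and Jiang (2019) showed that a normal component appears if the population is equicorrelated. For partial correlations, Wasserman et al. (2014) and Kuchibhotla et al. (2020) give simultaneous normal approximations when $p$ is small relative to $n$. Hero and Rajaratnam (2012) obtain Poisson limits for a different statistic, based on a pseudo-inverse, when $p>n$. These results do not cover $n$ close to $p$.

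We show that partial correlations behave differently from ordinary ones, even if all variables are independent. They share a random environment, namely the bottom of the spectrum of a nearly square Wishart matrix. This environment is negligible if $n-p\gg\log p$. It perturbs the Gumbel law if $n-p$ is a large multiple of $\log p$. Once $n-p$ falls below $13.90\ldots\times\log p$, a single eigenvalue determines the fluctuations of the maximum. The mechanism resembles the Gaussian to Tracy–Widom transition that Baik and Lee (2016) proved for the free energy of a spherical spin glass. The lognormal factor that we meet has a counterpart in the spiked likelihood ratios of Onatski et al. (2013).

Section 2 sets up the model and the random environment. Section 3 states the limit laws, and Section 4 applies them to model selection. The longer proofs are given in the Appendices.

## 2. SAMPLE PARTIAL CORRELATIONS

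**2.1. Concentration graphs.** Let $W$ be the sample covariance matrix of $n>p$ observations from a $p$-variate normal distribution with nonsingular covariance matrix $\Sigma$. Put
$$d:=n-p,\qquad m:=p(p-1)/2,\qquad L:=\log p,\qquad K:=\{(n-1)W\}^{-1}.$$
The sample partial correlations are $r_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$. Let $E_0$ be the set of pairs $i<j$ with $(\Sigma^{-1})_{ij}=0$. With $z(r)=\frac12\log\frac{1+r}{1-r}$, define
$$r_{\max}:=\max_{ij\in E_0}|r_{ij}|,\qquad z_{\max}:=z(r_{\max}).$$
For $ij\in E_0$ we have (Anderson, 2003, Ch. 4)
$$q(c):=\Pr[|r_{ij}|>c]=\frac{2\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\int_c^1(1-t^2)^{d/2-1}dt\sim\sqrt{\frac2{\pi d}}\,\frac{(1-c^2)^{d/2}}c,\tag{2.1}$$
where the last relation holds as $dc^2\to\infty$.

In the limit theorems $p\to\infty$, both $d$ and $\Sigma$ may depend on $p$, and
$$d/L\to\beta\in[0,\infty].$$
We call the graph *sparse* if it has $O(p)$ edges. This places no restriction on the nonzero entries of $\Sigma^{-1}$ or on its condition number.

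**2.2. The hard edge.** Let $y_1<\dots<y_N$ be the eigenvalues of a Wishart matrix $\mathcal W_N(N+d-1,I)$. We use two results of Ramírez and Rider (2009, Thms. 1 and 3); for the second see also Borodin and Forrester (2003).

First, for fixed $d$ and $k$, the vector $(Ny_1,\dots,Ny_k)$ converges in law as $N\to\infty$ to the first $k$ terms of a random sequence $0<\Lambda_1<\Lambda_2<\cdots$. Second, if $x_k:=d^2/(4\Lambda_k)$, then
$$(d/2)^{2/3}(x_1-1)\Rightarrow \mathrm{TW}_1\qquad(d\to\infty),\tag{2.2}$$
where $\mathrm{TW}_1$ is the real Tracy–Widom law.

The following representation is a form of the known ergodic decomposition of the inverse Wishart distribution (Assiotis, 2019; Assiotis and Najnudel, 2021). We include a proof because its estimates are needed later.

**Lemma 1.** *Let $x_k^{(N)}=d^2/(4Ny_k)$ for $k\le N$, and $x_k^{(N)}=0$ otherwise. Then $x^{(N)}\Rightarrow x$ in $\ell^1$. If $g_1,g_2,\dots$ are $\mathcal N_p(0,\Sigma^{-1})$ vectors, independent of each other and of $x$, then*
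$$\tfrac14d^2K\overset{d}{=}\sum_{k\ge1}x_kg_kg_k^t.\tag{2.3}$$

*Proof.* Adding $j$ degrees of freedom is a positive perturbation of rank $j$, so the new eigenvalues satisfy
$$y_k\le y_k'\le y_{k+j}.\tag{2.4}$$
The diagonal entries of the inverse Wishart matrix have the law of $1/\chi^2_d$. Applying this with $d+j$ in place of $d$ gives $\mathrm E\sum_{k>j}x_k^{(N)}\le d^2/\{4(d+j-2)\}$ for $j\ge2$. Convergence in $\ell^1$ follows. Jensen's inequality also gives
$$\mathrm E\Big(\sum_kx_k^{(N)}\Big)^3\le Cd^3\qquad(d\ge8).\tag{2.5}$$

For (2.3) we may take $\Sigma=I$. The leading $p\times p$ block of the inverse of $\mathcal W_N(N+d-1,I)$ has the law of $K$. By orthogonal invariance, $d^2K/4$ is therefore distributed as
$$(GG^t/N)^{-1/2}\,G\operatorname{diag}(x^{(N)})G^t\,(GG^t/N)^{-1/2},$$
where $G=(g_1,\dots,g_N)$ is independent of $x^{(N)}$. Now let $N\to\infty$. $\square$

From now on $K$ is realized by (2.3). If $ij\in E_0$, the $i$-th and $j$-th coordinates of $g_k$ are independent. Hence
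$$q_x(c):=\Pr[|r_{ij}|>c\mid x]$$
depends neither on the pair nor on $\Sigma$, and $\mathrm Eq_x(c)=q(c)$.

By Turán's theorem, a sparse graph contains $p'\ge c_0p$ pairwise non-adjacent vertices, for some $c_0>0$. By (2.3), their sample partial correlations are distributed as those of $p'$ independent variables with the same $d$.

## 3. THE LARGEST SPURIOUS PARTIAL CORRELATION

By (2.1), a union bound places $r_{\max}$ near $(1-e^{-4/\beta})^{1/2}$. This value equals $1/2$ at
$$\beta_c:=4/\log(4/3)=13.90\ldots.$$

**3.1. Below one half.** Let $Z$ denote a standard normal variable.

**Theorem 2.** *Let $\Sigma$ be diagonal and $\beta\in(\beta_c,\infty]$. Put*
$$r:=\sqrt{1-e^{-4/\beta}}<\tfrac12,\qquad\sigma^2:=\log\frac{(1-r^2)^2}{\sqrt{1-4r^2}}.\tag{3.1}$$
*If $mq(c_p)\to\tau\in(0,\infty)$, then the number of pairs with $|r_{ij}|>c_p$ converges in law to a Poisson variable with random mean $\tau e^{\sigma Z-\sigma^2/2}$. In particular,*
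$$-\log\{mq(r_{\max})\}\Rightarrow\mathcal G+\sigma Z-\sigma^2/2,$$
*where $\mathcal G$ is standard Gumbel and independent of $Z$.*

The variance $\sigma^2$ vanishes only for $\beta=\infty$, and it diverges as $r\uparrow1/2$.

**3.2. Above one half.** If $d/L<\beta_c$, let $w_p>3/2$ solve
$$2w_p-3-\log(w_p/2)=4L/d,\tag{3.2}$$
and put $\zeta_p:=\frac12\log\{4w_p(w_p-1)\}$.

**Theorem 3.** *Let the graph be sparse and $\beta\in[0,\beta_c)$.*

*(i) If $d\to\infty$, then*
$$\frac{4(w_p-1)}{2w_p-3}\Big(\frac d2\Big)^{2/3}(z_{\max}-\zeta_p)\Rightarrow\mathrm{TW}_1.$$

*(ii) If $d$ is fixed, then $2(\log p)^2(1-r_{\max})\Rightarrow\Lambda_1$.*

The proofs also explain the value $1/2$. The most likely way to produce a partial correlation $r$ inflates a weighted sum of squares $\sum x_ku_k^2$ by the factor $1/(1-r)$. An exponential tilt spread over the terms can at most double this sum. Any further increase comes from the term with the largest weight $x_1$.

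The first-order behavior is described by one function. With $z_c:=z(1/2)$, let
$$\mathcal I(z):=\begin{cases}\log\cosh z,&0\le z\le z_c,\\[2pt] w-\frac32-\frac12\log\frac w2,\quad w=\frac12\big(1+\sqrt{1+e^{2z}}\big),&z>z_c.\end{cases}$$
This function is continuous and increasing, and $\mathcal I'(z)=w-1$ for $z>z_c$.

**Corollary 4.** *If the graph is sparse and $0<\beta<\infty$, then $z_{\max}\to\mathcal I^{-1}(2/\beta)$ in probability.*

*Proof.* For $\beta<\beta_c$ use Theorem 3. For $\beta\ge\beta_c$ the upper bound follows from (2.1) and a union bound. For the lower bound, apply Theorem 2 to $\lfloor p^{1-\varepsilon}\rfloor$ non-adjacent vertices and let $\varepsilon\downarrow0$. $\square$

**3.3. Example: The smallest sample size for SIN.** Let $n=p+2$. Each spurious $r_{ij}$ is then uniform on $(-1,1)$, so the maximum of $m$ independent copies would be at distance of order $p^{-2}$ from 1. Here the Wishart eigenvalue density is proportional to $\prod e^{-y_k/2}\prod_{k<l}|y_k-y_l|$, and a shift of the variables gives $\Pr[Ny_1>t]=e^{-t/2}$. Hence, for every sparse graph,
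$$(\log p)^2(1-r_{\max})\Rightarrow\text{standard exponential}.$$

## 4. ERROR RATES FOR SIN MODEL SELECTION

Fix $\alpha\in(0,1)$. By the *error rate* we mean the probability of including a false edge. The Holm–Šidák procedure errs if the smallest unadjusted $p$-value over $E_0$ is below $1-(1-\alpha)^{1/m}$, and only if it is below $1-(1-\alpha)^{1/|E_0|}$. For sparse graphs both numbers are asymptotic to $\tau/m$, where $\tau=-\log(1-\alpha)$.

**4.1. Exact $p$-values.** Suppose first that the unadjusted $p$-values are $q(|r_{ij}|)$.

**Theorem 5.** *If $\Sigma$ is diagonal and $\beta>\beta_c$, the error rate tends to*
$$1-\mathrm E\big[(1-\alpha)^{\exp(\sigma Z-\sigma^2/2)}\big],$$
*which equals $\alpha$ if $\beta=\infty$ and is smaller otherwise. If the graph is sparse and $\beta<\beta_c$, the error rate tends to zero.*

*Proof.* The first claim follows from Theorem 2 and Jensen's inequality.

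For $0<\beta<\beta_c$, the critical value on the $z$-scale tends to the root of $\log\cosh z=2/\beta$. For $z>z_c$,
$$\mathcal I'(z)-\tanh z=\frac{w(2w-3)^2}{(2w-1)^2}>0.$$
Thus $\mathcal I>\log\cosh$ on $(z_c,\infty)$, and Corollary 4 applies. For $\beta=0$ the critical value is at least of order $L/d$ by (2.1), whereas $z_{\max}=\log(L/d)+O_P(1)$ by Theorem 3. $\square$

**4.2. Fisher's transform.** SIN refers $\sqrt{d-1}\,z(r_{ij})$ to the standard normal distribution, so now $d\ge2$.

The function $\mathcal I'(z)-z$ is negative on $(0,z_c]$, convex on $[z_c,\infty)$, and tends to infinity. Therefore $\mathcal I(z)-z^2/2$ has a unique positive zero $z_*\approx1.488$, at which it changes from negative to positive. Put $\beta_*:=4/z_*^2\approx1.806$.

**Theorem 6.** *For a sparse graph, the error rate of SIN*

*(i) tends to $0$ if $\beta<\beta_*$;*

*(ii) tends to $1$ if $\beta>\beta_*$ and $d=o(L^2)$;*

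*(iii) tends to $1-(1-\alpha)^{\exp\{4/(3\gamma)\}}$ if $d/L^2\to\gamma\in(0,\infty]$ and $\Sigma$ is diagonal.*

*Proof.* The relevant critical values are $z_p=b_p/\sqrt{d-1}$, where $2m\{1-\Phi(b_p)\}\to\tau$, so that $b_p^2\sim4L$.

If $0<\beta<\infty$, then $z_p\to z=2/\sqrt\beta$. By Corollary 4, the error rate tends to 1 if $\mathcal I(z)<z^2/2$, and to 0 if $\mathcal I(z)>z^2/2$. If $\beta=0$, then $z_p$ has order $\sqrt{L/d}$, while $z_{\max}=\log(L/d)+O_P(1)$.

If $\beta=\infty$, then $z_p\to0$. Mills' ratio, (2.1), and the expansion $\log\cosh z=z^2/2-z^4/12+O(z^6)$ give
$$mq(\tanh z_p)\sim\tau\exp\{(\tfrac43+o(1))L^2/d\}.$$
Theorem 2 now gives (iii). If $d=o(L^2)$ the right side diverges, and Theorem 2, applied to $p'\ge c_0p$ non-adjacent vertices with arbitrarily large $\tau$, completes (ii). $\square$

The scale $\log^2p$ in (iii) comes from the marginal normal approximation, and it also occurs in Cai and Jiang (2012, Cor. 2.2). Part (i) is caused by dependence: since $\log\cosh z<z^2/2$, independent statistics would give limiting error rate 1 for every $\beta\in(0,\infty)$.

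**4.3. Improvement by a conditional union bound.** The conservatism in Theorem 5 can be removed above the transition. Define
$$\pi(c):=\mathrm E\min\{1,mq_x(c)\}\le mq(c).$$
This continuous function depends only on $n$ and $p$. Choose $c_\alpha$ with $\pi(c_\alpha)=\alpha$.

**Proposition 7.** *The procedure that includes the edges with $|r_{ij}|>c_\alpha$ has error rate at most $\alpha$ for all $n>p$ and all $\Sigma$. Its error rate tends to $\alpha$ in the settings of Theorem 3(i) and Section 3.3.*

The first claim is a union bound given $x$. The second is proved at the end of Appendix C.

## 5. CONCLUDING REMARKS

As $n-p$ decreases, the largest spurious partial correlation passes through four limit laws: Gumbel, Gumbel plus normal, Tracy–Widom, and hard edge. For model selection this means that two separate effects are at work. Fisher's transform understates the marginal tails unless $n-p\gg\log^2p$, and Šidák's adjustment overstates the multiplicity unless $n-p\gg\log p$.

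At $\beta=\beta_c$ we have found the first-order limit but not the fluctuations. Theorem 2 is proved only under complete independence. Finally, the scales involved are logarithmic in $p$, so the limits may be approached slowly. The first statement of Proposition 7 involves no approximation.

## APPENDIX A. LINEAR STATISTICS AT THE HARD EDGE

We use the loop equation method of Johansson (1998). Related estimates for counting statistics in the complex case are due to Charlier and Lenells (2021). The positive constants $C$ and $c_0$ may change from line to line.

For $s\in\mathbb C\setminus[1/x_1,\infty)$ define
$$D(s)=-\sum_k\log(1-sx_k),\qquad M(s)=D'(s)=\sum_k\frac{x_k}{1-sx_k},\qquad J(s)=\sum_k\frac{x_k^2}{|1-sx_k|^2}.$$
We compare these with deterministic functions. Using principal branches, let
$$\omega=\sqrt{1-s},\qquad w=\frac{1+\omega}2,\qquad\ell(s)=\log w-2(w-1),\qquad\mu(s)=\ell'(s)=\frac1{4w},$$
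and put $\Delta:=D-d\ell$. Note that $s=4w(1-w)$, $1-2s\mu=\omega$, and $s\mu^2-\mu+\frac14=0$. Square brackets denote divided differences. Writing $\tilde w=w(t)$, we have
$$M[s,t]=\sum_k\frac{x_k^2}{(1-sx_k)(1-tx_k)},\qquad\mu[s,t]=\frac1{16w\tilde w(w+\tilde w-1)}.\tag{A.1}$$

**Lemma 8.** *Let $d\ge8$, $s\notin[0,\infty)$, and $\Psi=\exp\{i\sum_ja_j\Delta(t_j)\}$, where the sum is finite, $a_j\in\mathbb R$ and $t_j<0$. With $M=M(s)$,*
$$\mathrm E\Big[\Psi\Big(sM^2-dM+\frac{d^2}4+2M+sM'+2i\sum_ja_jt_jM[s,t_j]\Big)\Big]=0,\tag{A.2}$$
$$\mathrm E|M-\mathrm EM|^2\le\frac2{d-2}\,\mathrm E\sum_k\frac{x_k^2}{|1-sx_k|^4}.\tag{A.3}$$

*Proof.* The unordered points $x^{(N)}$ have density proportional to
$$\prod_kx_k^{-N-d/2}e^{-d^2/(8Nx_k)}\prod_{k<l}|x_k-x_l|.$$
Let $b(x)=x^2/(1-sx)$ and $f_k=x_k/(1-sx_k)$, so that $b[x_k,x_l]=f_k+f_l+sf_kf_l$. The integral of $\sum_k\partial_k\{b(x_k)\Psi\cdot\text{density}\}$ vanishes. Differentiating $b$ and the three factors of the density produces
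$$(2M+sM')-\Big(N+\frac d2\Big)M+\frac{d^2}{8N}(N+sM)+\Big\{(N-1)M+\frac s2(M^2-M')\Big\}.$$
Differentiating $\Psi$ produces $i\sum_ja_jt_jM[s,t_j]$. After doubling we obtain (A.2) for $x^{(N)}$, with the additional term $sd^2M/(4N)$.

On the convex set $\{0<y_1<\dots<y_N\}$, the negative log-density $\psi$ of the eigenvalues satisfies $\nabla^2\psi\succeq\operatorname{diag}\{(d-2)/(2y_k^2)\}$. The inequality of Brascamp and Lieb (1976, Thm. 4.1) states that $\operatorname{Var}f\le\mathrm E[\nabla f^t(\nabla^2\psi)^{-1}\nabla f]$. Since $y_k\partial_{y_k}=-x_k\partial_{x_k}$, applying it to the real and imaginary parts of $M$ gives (A.3) for $x^{(N)}$.

All sums involved are continuous on the positive cone of $\ell^1$ and bounded by a multiple of $\sum x_k$. By Lemma 1 and (2.5) we may let $N\to\infty$. $\square$

**Lemma 9.** *(i) If $d\ge8$ and $t>0$, then $\|\Delta'(-t)\|_2\le Ct^{-3/4}$.*

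*(ii) Uniformly in $d\ge1$ and $R\ge1$, $\sup_{0\le t\le R}|\Delta(-t)|=O_P(R^{1/4})$.*

*(iii) There is a constant $C_0$ such that, if $d\ge8$, $|s|\le5$ and $\eta:=\operatorname{Im}s\ge\eta_0:=C_0d^{-1/2}$, then, with $\kappa=|\operatorname{Im}\omega|$,*
$$\|\Delta'(s)\|_2\le C\kappa^{1/2}\eta^{-3/2},\qquad\mathrm EJ(s)\le Cd\kappa/\eta.$$

*Proof.* Let $d\ge8$, and put
$$\bar M=\mathrm EM,\qquad\bar\omega=1-2s\bar M/d,\qquad\mathcal E=2\bar M+s\mathrm EM'+s\mathrm E(M-\bar M)^2.$$
Equation (A.2) with $\Psi=1$ says that $\bar\omega^2-\omega^2=-4s\mathcal E/d^2$. Equivalently,
$$\bar M-d\mu=\frac{2\mathcal E}{d(\bar\omega+\omega)}.\tag{A.4}$$

(i) At $s=-t$ we have $tM'\le M$, and (A.3) gives $t\operatorname{Var}M\le2\bar M/(d-2)$. Thus $0\le\mathcal E\le2\bar M$. Also $\bar\omega+\omega\ge2w$, so $0\le\bar M-d\mu\le2\bar M/(dw)$. It follows that
$$\bar M\le Cd/w,\qquad|\bar M-d\mu|\le Cw^{-2},\qquad\operatorname{Var}M\le C/(wt).$$
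Now use $w\ge\max(1,\sqrt t/2)$.

(ii) For $d\ge8$, integrate (i). For $d<8$, pass to a subsequential limit in (2.4) to couple the sequences with parameters $d$ and $8$. With $t'=td^2/64$, interlacing gives
$$|D_d(-t)-D_8(-t')|\le8\log(1+tx_1).$$
Since $\ell(-t)=-\sqrt t+O(\log(2+t))$, we also have $d\ell(-t)-8\ell(-t')=O(\log(2+t))$. The claim thus follows from the case $d=8$.

(iii) We have $\kappa\ge\eta/5$, $|\mu|\le1/2$, $|\operatorname{Im}\mu|\le\kappa/2$, and $|1-sx_k|\ge\eta/5$. Let $e=|\bar M-d\mu|$. Since $\operatorname{Im}M=\eta J$,
$$\mathrm EJ\le(d\kappa+e)/\eta,\qquad\mathrm E|M-\bar M|^2\le C\,\mathrm EJ/(d\eta^2).\tag{A.5}$$
As $|M'|\le J$, it follows that $|\mathcal E|\le C(d\kappa+e)/\eta$ whenever $d\eta^2\ge1$.

Because $\operatorname{Im}(sM)>0$, both $\bar\omega$ and $\omega$ lie in the lower half-plane, so $|\bar\omega+\omega|\ge\kappa$. Now (A.4) yields $e\le C/\eta+Ce/(d\eta^2)$, with $C$ independent of $C_0\ge1$. For $C_0$ large this gives $e\le C/\eta$. Substitution in (A.5) completes the proof. $\square$

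**Lemma 10.** *As $d\to\infty$, the functions $\Delta,\Delta',\Delta''$ are $O_P(1)$ uniformly on compact subsets of $\{|s|<5,\ \operatorname{Re}s<1\}$. On $(-4,1)$, the finite-dimensional distributions of $\Delta$ converge to those of a Gaussian process with mean and covariance*
$$-\log w-\tfrac12\log(2w-1),\qquad 2\log\frac{w\tilde w}{w+\tilde w-1}.\tag{A.6}$$

*Proof.* For non-real $s$ with $|s|\le5$ we have $\mathrm E|\Delta'(s)|\le C|\operatorname{Im}s|^{-3}$. If $|\operatorname{Im}s|\ge\eta_0$ this follows from Lemma 9(iii), and otherwise from $\mathrm E|M|\le Cd/|\operatorname{Im}s|$. Hence the area integral of $|\Delta'|^{1/4}$ over the disc has bounded expectation.

By (2.2), with probability tending to one, $\Delta'$ is analytic on $\{|s|<5,\ \operatorname{Re}s<1-\varepsilon\}$. The function $|\Delta'|^{1/4}$ is then subharmonic there. The sub-mean inequality, Cauchy's estimates and $\Delta(0)=0$ prove the first claim.

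Now let $s,t_j\in(-4,0)$. In (A.2) substitute
$$sM^2-dM+d^2/4=-d\omega\Delta'+s(\Delta')^2$$
and divide by $d$. By the first claim and (2.5), $M/d$ and its divided differences converge in $L^1$. Using Lemma 9(i), we obtain
$$\mathrm E[\Psi\Delta'(s)]=\frac{\mathrm E\Psi}{\omega}\Big(2\mu+s\mu'+2i\sum_ja_jt_j\mu[s,t_j]\Big)+o(1).$$
Lemma 9(i) also permits integration from $0$ to $t_l$ by dominated convergence. Since $ds=-4\omega\,dw$,
$$\frac{2\mu+s\mu'}\omega\,ds=-\Big(\frac1w+\frac1{2w-1}\Big)dw,\qquad\frac{2t\mu[s,t]}\omega\,ds=2\Big(\frac1w-\frac1{w+\tilde w-1}\Big)dw.$$
The integrals of these forms are the expressions in (A.6). Thus $\varphi(a)=\mathrm E\Psi$ satisfies
$$\nabla\varphi=(i\mathbf m-\mathbf Ca)\varphi+o(1),$$
where $\mathbf m$ and $\mathbf C$ are given by (A.6) and the error is locally bounded in $a$. Solving along rays proves the Gaussian limit on $(-4,0)$.

By the first claim, $\Delta$ has subsequential limits in law as a random analytic function. The Taylor coefficients at $0$ of such a limit are almost sure limits of difference quotients on the negative axis. Its values on $[0,1)$ are limits of Taylor polynomials. All these variables are therefore jointly Gaussian, and the limits hold in $L^2$. The mean and covariance are consequently analytic, so (A.6) persists on $(-4,1)$. $\square$

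**Lemma 11.** *Let $d\to\infty$ with $d=O(L)$, and put $s_0=1-\eta_0$ and $s_1=(1-1/L)/x_1$. Then*
$$M(s_0)=d/2+O_P(d^{3/4}),\qquad M'(s_0)=O_P(d^{5/4}),$$
$$D(s)=d\ell(1)+(s-1)d/2+O_P(d^{1/4}\log L)\qquad(s=s_0,s_1).$$

*Proof.* Let $s_*=1+i\eta_0$. On the line $\operatorname{Re}s=1$ we have $\kappa=\sqrt{\eta/2}$. Integrating Lemma 9(iii) from $i$ to $1+i$, and then down to $s_*$, gives $\Delta(s_*)=O_P(d^{1/8})$. Since $\mu(s)=\frac12+O(|1-s|^{1/2})$, this and Lemma 9(iii) yield
$$\operatorname{Re}D(s_*)=d\ell(1)+O_P(d^{1/4}),\qquad M(s_*)=\frac d2+O_P(d^{3/4}),\qquad J(s_*)=O_P(d^{5/4}).$$

By (2.2) we may assume that $|x_1-1|\le\eta_0/4$. Then $1-s_0x_k\ge\eta_0/2\ge1/L$ and $|1-s_*x_k|\le C(1-s_0x_k)$. Hence $M'(s_0)\le CJ(s_*)$ and $|M(s_0)-M(s_*)|\le C\eta_0J(s_*)$, which proves the first two claims.

For $s\in\{s_0,s_1\}$ put $\gamma_k=(s-s_*)x_k/(1-s_*x_k)$. Then
$$D(s)-\operatorname{Re}D(s_*)=-\sum_k\log|1-\gamma_k|.$$
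Since $|1-\gamma_k|\ge1/(2L)$, we have $\big|\log|1-\gamma_k|+\operatorname{Re}\gamma_k\big|\le C|\gamma_k|^2\log L$. The last claim follows because $\sum\gamma_k=(s-s_*)M(s_*)$ and $\sum|\gamma_k|^2\le2\eta_0^2J(s_*)$. $\square$

## APPENDIX B. PROOF OF THEOREM 2

Take $\Sigma=I$ and write $c=c_p$. By (2.1), $(1-c^2)^{d/2}=p^{-2+o(1)}$ and $c\to r$.

*Step 1: A density ratio.* Let $H$ be the leading $2\times2$ block of (2.3). Let $f(H)$ be its density and $f(H\mid x)$ its conditional density. Both are invariant under orthogonal conjugation. We evaluate them at a deterministic point
$$H=\operatorname{diag}\Big(\frac d{4w_1},\frac d{4w_2}\Big),\qquad(w_1,w_2)\to(1-r,1+r).$$
The matrix $U=(d/4)H^{-1}$ satisfies $d\,U\sim\mathcal W_2(d+1,I)$. Stirling's formula therefore gives
$$f(H)\sim32(2\pi d)^{-3/2}\prod_{i=1}^2w_i^2(w_ie^{1-w_i})^{d/2}.\tag{B.1}$$

Put $t_i=4w_i(1-w_i)$. Because $r<1/2$, the $t_i$ stay in a compact subset of $(-4,1)$ and $w(t_i)=w_i$. Tilt the conditional law by $\exp(\frac12\sum t_iH_{ii})$, and call the tilted density $\tilde f$. Then
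$$f(H\mid x)=\tilde f(H)\prod_{i=1}^2e^{\{D(t_i)-t_iH_{ii}\}/2}=\tilde f(H)\prod_{i=1}^2e^{\Delta(t_i)/2}(w_ie^{1-w_i})^{d/2}.\tag{B.2}$$

Under the tilt, the $i$-th coordinate of $g_k$ has variance $1/(1-t_ix_k)$. The block has mean $\operatorname{diag}(M(t_1),M(t_2))$, which by Lemma 10 is within $O_P(1)$ of our point. Its three entries are uncorrelated, with variances $2M'(t_1)$, $2M'(t_2)$ and $M[t_1,t_2]$.

With probability tending to one, $x_1\le2$ and $d/32\le\sum x_k^2=M'(0)\le d$. Lyapunov's condition then holds. Moreover, the modulus of the tilted characteristic function at a symmetric matrix $\Theta$ is at most
$$\prod_k(1+c_0x_k^2\|\Theta\|^2)^{-1/4}\le(1+4c_0\|\Theta\|^2)^{-\sum x_k^2/16}.$$
After scaling by $\sqrt d$ this provides an integrable majorant, so Fourier inversion gives a local limit theorem. By (A.1) and Lemma 10,
$$\tilde f(H)=(1+o_P(1))\,32(2\pi d)^{-3/2}(w_1w_2)^{3/2}\sqrt{(2w_1-1)(2w_2-1)(w_1+w_2-1)}.$$
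Combining this with (B.1) and (B.2), we find
$$F:=\frac{f(H\mid x)}{f(H)}=Y+o_P(1),\qquad Y:=\sqrt{\frac{1-4r^2}{1-r^2}}\;e^{\{\Delta(4r-4r^2)+\Delta(-4r-4r^2)\}/2}.\tag{B.3}$$
Formula (A.6), at $w=1\mp r$, shows that $\log Y\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma^2$ as in (3.1).

*Step 2: The conditional tail probability.* Now draw $H$, independently of $x$, from its law given $|r_{12}|>c$. Then $q_x(c)/q(c)=\mathrm E[F\mid x]$ and $\mathrm EF=1$.

For a Wishart matrix with identity scale, the diagonal entries and the correlation are independent, and the correlation of $U$ is $r_{12}$. By (2.1), the eigenvalues of $U$ therefore tend to $1\mp r$ in probability under the conditioned law. Hence (B.3) remains valid for this random $H$.

The nonnegative variables $F$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. For every $a>0$,
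$$\mathrm E|F-Y\wedge a|\le\mathrm E|F\wedge a-Y\wedge a|+\mathrm E(F-a)_+.$$
Letting $p\to\infty$ and then $a\to\infty$ shows that $\mathrm E[F\mid x]-Y\to0$ in probability. Thus
$$mq_x(c)\Rightarrow\tau e^{\sigma Z-\sigma^2/2}.\tag{B.4}$$

*Step 3: Poisson approximation.* Let $B_{ij}=\{|r_{ij}|>c\}$. Given $x$, this event is independent of the family of events that involve neither $i$ nor $j$. By Arratia et al. (1989, Thm. 1), the conditional total variation distance between the number of exceedances and $\text{Poisson}(mq_x(c))$ is at most
$$Cp^3\{q_x(c)^2+\Pr[B_{12}\cap B_{13}\mid x]\}.$$
In view of (B.4), it suffices to show that $\Pr[B_{12}\cap B_{13}]=o(p^{-3})$.

The inverse of the leading $3\times3$ block of $K$ is distributed as the Gram matrix of independent standard normal vectors $X_1,X_2,X_3\in\mathbb R^{d+2}$. Regress $X_1$ on $X_2,X_3$. Let $\gamma$ be the absolute cosine of the angle between the regressors, and let $t^2=c^2/(1-c^2)$. On $B_{12}\cap B_{13}$, the fitted sum of squares exceeds $2t^2/(1+\gamma)$ times the residual sum of squares. Given the regressors, these sums are independent $\chi_2^2$ and $\chi_d^2$ variables. Therefore
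$$\Pr[B_{12}\cap B_{13}]\le\mathrm E\Big(1+\frac{2t^2}{1+\gamma}\Big)^{-d/2}.$$

The function $\log\{1+2t^2/(1+\gamma)\}$ is convex in $\gamma$, so it lies above its tangent at $0$. Using also $\mathrm Ee^{b\gamma}\le2e^{b^2/(2d)}$, we bound the right side by
$$2\exp\Big[-\frac d2\Big\{\log\frac{1+c^2}{1-c^2}-\frac{c^4}{(1+c^2)^2}\Big\}\Big].$$
Let $l=-\log(1-c^2)$. For $c\le1/2$, the expression in braces is at least
$$\{2-c^2-c^2(1+c^2)^{-2}\}\,l\ge1.59\,l.$$
The probability is thus at most $p^{-3.18+o(1)}$. $\square$

## APPENDIX C. PROOFS OF THEOREM 3 AND PROPOSITION 7

We treat fixed $d$ and $d\to\infty$ together. Write $w=w_p$, $\rho=4w(w-1)$ and $h=d^{-2/3}$. We shall prove that
$$e^{2z_{\max}}=R_*+o_P(h\rho),\qquad R_*:=\rho\Big\{1+\frac{2w-3}{2w-2}(x_1-1)\Big\}.\tag{C.1}$$
Part (i) of the theorem then follows from (2.2). For fixed $d$ we have $w\sim2L/d$, so (C.1) gives $e^{2z_{\max}}=(1+o_P(1))\,4L^2/\Lambda_1$. This is part (ii).

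*Preliminaries.* Since $\beta<\beta_c$, the difference $w-3/2$ is bounded away from zero. Also $dw\asymp L$ and $Lh\ge c_0L^{1/3}$. The quantities $\rho^{1/4}$, $L^{1/4}$ and $d^{1/4}\log L$ are all $o(Lh)$. By (3.2),
$$d\ell(1)+d\ell(-\rho)=-4L,\qquad\rho\mu(-\rho)=w-1.\tag{C.2}$$
The function $t\mapsto D(-t)$ is convex. Bounding its derivative by difference quotients over intervals of small fixed relative length, and using Lemma 9(ii), we get
$$M(-t)=(1+o_P(1))\,d\mu(-t)\qquad(t=\rho,2\rho).\tag{C.3}$$

Fix $\varepsilon\ne0$ with $|\varepsilon|$ small, and put
$$R=R_*+\varepsilon h\rho x_1,\qquad\theta=\frac R{\rho x_1}-1.$$
The definition of $R_*$ gives the identity
$$d(w-1)\theta+\frac d2\Big(1-\frac1{x_1}\Big)=\varepsilon hd(w-1).\tag{C.4}$$
In both regimes, $\theta=O_P(h)$ and $\theta^2\le2\varepsilon^2h+o_P(h)$.

It suffices to show that, with probability tending to one, $e^{2z_{\max}}\le R$ if $\varepsilon>0$, and $e^{2z_{\max}}>R$ if $\varepsilon<0$. We condition on $x$. Inequalities involving $x$ are understood to hold with probability tending to one.

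*Proof of the upper bound.* Let $\varepsilon>0$. Let $H$ be the block of (2.3) for a pair in $E_0$, scaled so that the two Gaussian coordinates are standard.

If $e^{2|z(r_{ij})|}>R$, then the condition number of $H$ exceeds $R$. The angle $\phi$ of its leading eigenvector is uniform and independent of its eigenvalues. If in addition $\tan^2\phi\le1/(RL)$, then
$$H_{11}\ge R'H_{22},\qquad R':=R/(1+1/L).$$
With $s_1=(1-1/L)/x_1$, Chernoff's bound gives
$$q_x\Big(\frac{R-1}{R+1}\Big)\le C\sqrt{RL}\,\exp\{\tfrac12D(s_1)+\tfrac12D(-R's_1)\}.$$

If $d\to\infty$, Lemma 11 shows that
$$D(s_1)=d\ell(1)-\tfrac d2(1-1/x_1)+o_P(Lh).$$
The same is true for fixed $d$, since $0\le D(s_1)\le(\sum x_k/x_1)\log L$ by convexity. Next, $R's_1=\rho(1+\theta)(1+O(1/L))$. Lemma 9(ii) and Taylor's formula yield
$$D(-R's_1)=d\ell(-\rho)-d(w-1)\theta+O(L\theta^2)+o_P(Lh).$$
By (C.2) and (C.4), for sufficiently small $\varepsilon$,
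$$\log\Big\{mq_x\Big(\frac{R-1}{R+1}\Big)\Big\}\le(-c_0\varepsilon+C\varepsilon^2+o_P(1))Lh\to-\infty.\tag{C.5}$$
A union bound finishes this half of the proof, which has not used sparsity. $\square$

*Proof of the lower bound.* Let $\varepsilon<0$, and keep $p'\ge c_0p$ non-adjacent vertices. After scaling, their coordinate sequences $\xi_i=(g_{k,i})_{k\ge1}$ are independent with the standard Gaussian product law $P$.

*Step 1: A second moment bound.* Let $Q$ be an exchangeable law for $(\xi_1,\xi_2)$, with density $F$ relative to $P\otimes P$ and marginal density $F_1$ relative to $P$. Let $T$ be a symmetric event on which
$$F\le\delta p^2,\qquad F_1(\xi_1)\le\delta p,\qquad F_1(\xi_2)\le\delta p.\tag{C.6}$$
The sum $S=\sum_{i<j}(F1_T)(\xi_i,\xi_j)$ has mean $\binom{p'}2Q(T)$. Each term has second moment at most $\delta p^2$. Two terms sharing one index have product moment at most $\int F_1^21_{\{F_1\le\delta p\}}\,dP\le\delta p$. Hence $\operatorname{Var}S\le2\delta p^4$, and
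$$\Pr[\text{no pair lies in }T\mid x]\le C\delta/Q(T)^2.\tag{C.7}$$

*Step 2: The tilted law.* Put $u=(\xi_1+\xi_2)/\sqrt2$ and $v=(\xi_1-\xi_2)/\sqrt2$. Let $s_0=1-\eta_0$ if $d\to\infty$, and $s_0=0$ if $d$ is fixed. Under $Q$, let all $u_k$ and $v_k$ be independent centered normal variables, with respective variances $a_k$ and $b_k$ given by
$$a_1=L,\qquad a_k=\frac1{1-s_0x_k}\quad(k\ge2),\qquad b_k=\frac1{1+\rho x_k}.$$
Set $A=\sum_{k\ge2}x_ku_k^2$ and $B=\sum_{k\ge1}x_kv_k^2$. Since $L(1-s_0x_1)\ge1$,
$$2\log F\le u_1^2+s_0A-\rho B-D(s_0)-D(-\rho).\tag{C.8}$$

Under $Q$, the variable $A$ has mean $d/2+O_P(d^{3/4})$ and variance $O_P(d^{5/4})$. This follows from Lemma 11, and it is trivial for fixed $d$. By (C.3), $\rho B$ has mean $(1+o_P(1))d(w-1)$ and variance $2\rho^2M'(-\rho)\le2\rho M(-\rho)\le CL$.

Let $T_0$ be the event that $A$ and $B$ are within three standard deviations of their means, and that
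$$0<u_1^2-(RB-A)/x_1\le L^{1/4}.$$
The conditions on $A$ and $B$ have probability at least $7/9$. Because $w-3/2$ is bounded away from zero, they imply $0<(RB-A)/x_1\le CL$. The variable $u_1^2$ is independent of $(A,B)$ and has density at least $c_0/L$ on the relevant range. Thus
$$Q(T_0)\ge c_0L^{-3/4}.\tag{C.9}$$

On $T_0$ we have $\sum x_ku_k^2>R\sum x_kv_k^2$, and so
$$|r_{12}|\ge\frac{2H_{12}}{H_{11}+H_{22}}>\frac{R-1}{R+1}.$$
Furthermore, (C.8), Lemmas 9(ii) and 11, (C.2) and (C.4) give, uniformly on $T_0$,
$$\begin{aligned}2\log F&\le L^{1/4}+\theta\rho B+(s_0-1/x_1)A-D(s_0)-D(-\rho)\\&=4L+\varepsilon hd(w-1)+o_P(Lh).\end{aligned}\tag{C.10}$$
For fixed $d$, Lemma 11 is not needed, because the terms involving $A$ and $D(s_0)$ are $O_P(1)$.

*Step 3: The marginal densities.* Under $Q$, the $k$-th coordinate of $\xi_1$ has variance $e_k=(a_k+b_k)/2$. The Hellinger affinity of $\mathcal N(0,b_k)$ and $\mathcal N(0,e_k)$ is $(1-\delta_k^2)^{1/4}$, where
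$$\delta_k=\frac{a_k-b_k}{a_k+3b_k}\ge\frac{1-b_k}4.$$
By (C.3),
$$\sum_k(1-b_k)^2=\rho^2M'(-\rho)\ge\rho\{M(-\rho)-M(-2\rho)\}\ge c_0L.$$
The affinities for the coordinates $u_k$ are at most one. Hence, for some $c_1>0$,
$$\mathrm E_Q\sqrt{F_1(\xi_1)F_1(\xi_2)/F}\le e^{-2c_1L}.$$

In addition,
$$\log F_1(\xi_1)-\log F_1(\xi_2)=\sum_k(1-1/e_k)u_kv_k.$$
This sum has mean zero under $Q$. Since $a_kb_k\le2e_k$ and $e_k\ge1/2$, its variance is at most
$$2\sum_k|e_k-1|\le L+s_0M(s_0)+\rho M(-\rho)\le CL.$$
By the inequalities of Markov and Chebyshev, the two conditions
$$F_1(\xi_1)F_1(\xi_2)\le Fe^{-2c_1L},\qquad|\log F_1(\xi_1)-\log F_1(\xi_2)|\le c_1L$$
hold outside an event of $Q$-probability $O(1/L)$.

Let $T$ be the part of $T_0$ on which they hold. By (C.9), $Q(T)\ge c_0L^{-3/4}$. On $T$ we have $F_1(\xi_i)^2\le Fe^{-c_1L}$ for $i=1,2$. Together with (C.10), this gives (C.6) with $\delta=\exp(-c_0|\varepsilon|Lh)$. Since $Lh\ge c_0L^{1/3}$, the bound (C.7) tends to zero. This proves (C.1). $\square$

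*Proof of the second claim of Proposition 7.* By (C.5) and the monotonicity of $q_x$, for small $\varepsilon>0$ and uniformly in $c$,
$$\pi(c)\le\Pr[R_*+\varepsilon h\rho x_1>e^{2z(c)}]+o(1).$$
The Tracy–Widom and exponential laws are continuous. By (C.1), letting $\varepsilon\downarrow0$ therefore gives $\pi(c)\le\Pr[r_{\max}>c]+o(1)$, uniformly in $c$. At $c=c_\alpha$ the error rate is thus at least $\alpha-o(1)$, and by the first claim it is at most $\alpha$. $\square$
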